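# Price of Slicing: A Redundancy Bound on Sliced Mutual Information with an Asymptotically Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced mutual information (SMI) saturates on Gaussian examples and has been observed to reward redundancy. We derive both effects from one general inequality. Let $X,Y\in\mathbb R^d$ have finite variance and finite differential entropy, and let the slices have dimension $k<d/2$. Under every coupling, $k$-SMI is at most the redundancy of $X$, plus the redundancy of $Y$, plus $1+O(d^{-1/11}\log d)$ times the $k$-SMI of a standard Gaussian vector with itself. For $k=1$, redundancy is the total correlation per coordinate in a random basis. The factor is uniform in $k$ and in the distribution, and cannot be smaller than $1$. The range of $k$ is exact: for $k\ge d/2$, two standard Gaussian vectors can have infinite $k$-SMI.

## 1 Introduction

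Mutual information (MI) is difficult to estimate in high dimension. The $k$-sliced mutual information (Goldfeld and Greenewald, 2021; Goldfeld et al., 2022) replaces it by an average over two independent, uniformly random $k$-dimensional projections:

$$\mathsf{SI}_k(X;Y)=\mathsf I(\Theta^\top X;\Phi^\top Y\mid\Theta,\Phi).$$

Semenenko et al. (2025) showed that this replacement has a price. For standard Gaussian vectors with correlation $\rho$ in each coordinate, $\mathsf{SI}_1$ stays below a plateau of order $1/d$ even as $\rho\to1$. Their experiments show similar behavior for other distributions, and they attribute it to a preference for information that is repeated across coordinates. Their exact saturation formulas are Gaussian, and they point out that there is no principled way to separate redundancy from dependence in a value of SMI.

This raises the central question about the diagnosis: *can dependence alone lift SMI above the plateau?* A general answer must allow $Y$ to be an arbitrary measurable function of $X$. The pair then has no joint density, and no smoothness is available.

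**Contribution.** We answer the question for vectors of equal dimension with finite variance and finite differential entropy.

1. **Redundancy bound.** For $k<d/2$, SMI exceeds $1+o(1)$ times the Gaussian plateau by at most the sum of two marginal redundancies. This holds for every coupling, and the constant is asymptotically sharp.
2. **Exact threshold.** For $k\ge d/2$ the bound fails with every constant. In particular, two standard Gaussian vectors in the plane can have infinite SMI, although an exact copy has only $\log2$.
3. **Curse of dimensionality.** For marginals of bounded redundancy, we characterize when SMI decays under all couplings.
4. **Cost in InfoMax.** For power-constrained noisy representations and $k<d/2$, each nat of SMI above $1+o(1)$ times the plateau costs $d/k$ nats of channel capacity.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states the main results, Section 5 treats InfoMax, and Section 6 discusses limitations. Proofs are in Sections A and B.

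## 2 Preliminaries

**Elements of information theory.** We write $\mathsf h$ for differential entropy, $\mathsf H$ for discrete entropy and $\psi$ for the digamma function. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences. A random vector in $\mathbb R^d$ is *regular* if it has finite variance and a density with finite differential entropy. Nothing is assumed about joint laws.

**Redundancy.** Let $\Theta,\Phi$ be uniform on the $d\times k$ matrices with orthonormal columns, independent of each other and of the data. Put $\mathsf{sh}_k(X)=\mathsf h(\Theta^\top X\mid\Theta)$ and $\mathsf{sh}_k(X,Y)=\mathsf h(\Theta^\top X,\Phi^\top Y\mid\Theta,\Phi)$. The *$k$-redundancy* of $X$ is

$$\mathsf R_k(X)=\mathsf{sh}_k(X)-\frac kd\,\mathsf h(X).$$

It is nonnegative (Lemma A.1), invariant under shifts, rotations and scalings, and zero for isotropic Gaussians. The total correlation (Watanabe, 1960) of $m$ coordinates in a random orthonormal basis is

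$$\mathsf{TC}_m(X)=m\,\mathsf{sh}_1(X)-\mathsf{sh}_m(X)=m\mathsf R_1(X)-\mathsf R_m(X)\ge0 .$$

In particular, $\mathsf R_1=\mathsf{TC}_d/d$.

**The plateau.** For $G\sim\mathcal N(0,\mathrm I_d)$ and $k<d/2$, let $\mathsf P_k=\mathsf{SI}_k(G;G)$. As checked in Section B,

$$\mathsf P_k=\frac12\sum_{i=0}^{k-1}\Big[\psi\Big(\frac{d-i}2\Big)-\psi\Big(\frac{d-k-i}2\Big)\Big],\qquad \frac{k^2}{2d}\le\mathsf P_k\le\frac{k^2}{2(d-2k)}. \tag{1}$$

By the duplication formula, $\mathsf P_1$ is the limit in Semenenko et al. (2025, Lemma 4.1).

## 3 Background

**Saturation and decay.** Goldfeld et al. (2022, Theorem 3) found the high-dimensional asymptotics of $k$-SMI for well-conditioned jointly Gaussian pairs. They also showed that the non-Gaussian correction vanishes under approximate isotropy, building on conditional central limit theorems (Diaconis and Freedman, 1984; Reeves, 2016). The closest result to ours is Lemma C.2 of Semenenko et al. (2025). It bounds SMI independently of MI when $X$ has i.i.d. coordinates and $Y$ depends on only one of them.

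**Entropy inequalities for projections.** The inequalities of Han (1978), Shearer and Brascamp–Lieb, applied to the pair, bound projected entropies below in terms of $\mathsf h(X,Y)$. This is $-\infty$ under deterministic dependence, so we need a bound in terms of the marginals. Our coarse bound combines the energy method of projection theory (Mattila, 1995) with the Hardy–Littlewood–Sobolev inequality. Our counterexample adapts Sawyer's (1987) construction of Besicovitch sets.

**Random linear measurements.** The replica formula relates random measurements of a signal to its observation in Gaussian noise. It is proved for i.i.d. signals (Reeves and Pfister, 2016; Barbier et al., 2016) and for multi-layer models (Chen and Xia, 2021), and Reeves (2017) formulates general conjectures. That formula suggested Proposition A.8, a one-sided bound for two dependent signals and noiseless measurements. We prove this bound directly.

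## 4 Theoretical analysis

**Theorem 4.1.** There is an absolute constant $C$ such that, with $\varepsilon_d=Cd^{-1/11}\log d$, the following holds. For all $1\le k<d/2$ and all regular $X,Y\in\mathbb R^d$ with any joint law,

$$\boxed{\ \mathsf{SI}_k(X;Y)\le\mathsf R_k(X)+\mathsf R_k(Y)+(1+\varepsilon_d)\,\mathsf P_k.\ } \tag{2}$$

Equivalently,

$$\mathsf{sh}_k(X,Y)\ge\frac kd\big(\mathsf h(X)+\mathsf h(Y)\big)-(1+\varepsilon_d)\,\mathsf P_k. \tag{3}$$

For $X=Y=G$, equality holds with $0$ in place of $\varepsilon_d$. The coefficients $k/d$ in (3) are forced by scaling.

The right side of (2) does not involve the coupling. For conventional SMI it reads $\mathsf R_1(X)+\mathsf R_1(Y)+(1+o(1))/(2d)$. Thus, once the marginals are fixed, no form of dependence can contribute more than their redundancy and the plateau. The redundancy terms cannot be omitted, as an exact copy shows.

**Proposition 4.2.** For regular $X$ and $k<d/2$,

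$$\mathsf{SI}_k(X;X)=\mathsf P_k+2\mathsf R_k(X)-\mathsf R_{2k}(X)=\mathsf P_k+\mathsf{TC}_{2k}(X)-2\,\mathsf{TC}_k(X).$$

At $d=2k$ the SMI of a Gaussian copy is still finite, so one might expect (2) to persist. It does not.

**Theorem 4.3.** If $d/2\le k\le d$, there are $X,Y\sim\mathcal N(0,\mathrm I_d)$ whose projections have infinite MI for almost every $(\Theta,\Phi)$.

The proof of Theorem 4.1 has four parts.

1. The Hardy–Littlewood–Sobolev inequality gives (3) with some finite constant. It also shows that a pair close to violating (3) is concentrated in balls of about the right volume.
2. These balls can be identified from the slices at bounded information cost. This reduces the problem to a single scale.
3. For large $k$, we exchange the slices, a few rows at a time, for observations in Gaussian noise. An entropy power inequality then identifies the Gaussian copy as the worst case.
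4. Han's inequality, applied to both vectors, transfers the bound from large $k$ to small $k$.

### 4.1 Extension to bounded redundancy

The redundancy $\mathsf R_1$ need not vanish as $d$ grows. For i.i.d. unit-variance coordinates, for example, we have the dimension-free bound $\mathsf R_1\le\mathsf h(\mathcal N(0,1))-\mathsf h(X_1)$. The next result shows that bounded redundancy matters only if it is visible in a bounded number of random coordinates.

**Corollary 4.4.** For regular $X,Y$ and $k\le m<d/2$,

$$\mathsf{SI}_k(X;Y)\le\frac km\Big[\mathsf{TC}_m(X)+\mathsf{TC}_m(Y)+k\mathsf R_1(X)+k\mathsf R_1(Y)\Big]+\frac{(1+\varepsilon_d)k^2}{2(d-2m)}.$$

Consequently, for regular $X_d\in\mathbb R^d$ with $\sup_d\mathsf R_1(X_d)<\infty$, the following are equivalent as $d\to\infty$:

- (i) $\mathsf{TC}_m(X_d)\to0$ for every fixed $m$.
- (ii) $\mathsf{SI}_k(X_d;X_d)\to0$ for every fixed $k$.
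- (iii) For every fixed $k$, $\mathsf{SI}_k\to0$ uniformly over all couplings of two copies of $X_d$.

## 5 SMI for InfoMax-like tasks

Semenenko et al. (2025, Section 6) observed that maximizing SMI collapses noisy representations. Theorem 4.1 shows that a loss of information is unavoidable, whatever the encoder.

**Corollary 5.1.** Let $X=S+N$ and $Y=S'+N'$ in $\mathbb R^d$. Each noise is standard Gaussian and independent of its own signal, and $\mathbb E|S|^2,\mathbb E|S'|^2\le d\cdot\mathsf{snr}$. The joint law is otherwise arbitrary. For $k<d/2$,

$$\mathsf I(S;X)+\mathsf I(S';Y)\le d\log(1+\mathsf{snr})-\frac dk\Big(\mathsf{SI}_k(X;Y)-(1+\varepsilon_d)\mathsf P_k\Big).$$

The first term on the right is the total capacity of the two channels.

## 6 Discussion

**Results.** For regular marginals and $k<d/2$, redundancy is the only way to exceed the Gaussian plateau by more than a factor $1+o(1)$. At $k=d/2$, dependence at infinitely many scales can make SMI infinite with no redundancy at all.

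**Impact.** In the range of Theorem 4.1, a value of SMI well above $\mathsf P_k$ certifies redundancy in a marginal. Comparisons of SMI across layers or encoders should therefore be accompanied by comparisons of $\mathsf R_k$.

**Limitations.** We do not know whether $\varepsilon_d$ can be taken to be $0$ for large $d$. Its constant is large and not optimized; in low dimension, Lemmas B.1 and B.4 give explicit bounds. We treat equal dimensions, and singular marginals must first be smoothed.

## A Supplementary theory

Throughout, $A$ and $B$ are independent matrices with i.i.d. $\mathcal N(0,1)$ entries, independent of the data. We write $\mathbb B(c,\rho)$ for a closed ball. We use that $-\mathsf h$ is lower semicontinuous under weak convergence together with convergence of second moments, also conditionally on the matrices. This follows from lower semicontinuity of the KL divergence to a Gaussian.

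**Lemma A.1.** (Han, 1978) If $\xi_1,\dots,\xi_m$ are exchangeable jointly with $V$, then $\mathsf h(\xi_1,\dots,\xi_k\mid V)\ge\frac km\mathsf h(\xi_1,\dots,\xi_m\mid V)$ for $k\le m$.

**Lemma A.2.** (Lieb, 1983) Let $X,X'$ be independent with density $f$ on $\mathbb R^d$, and let $0<\alpha<d$. Put $K_\alpha(x,x')=|x-x'|^{-\alpha}(f(x)f(x'))^{-\alpha/2d}$. Then

$$\mathbb E K_\alpha(X,X')\le C_{\alpha,d}:=\pi^{\alpha/2}\frac{\Gamma(\frac{d-\alpha}2)}{\Gamma(d-\frac\alpha2)}\Big(\frac{\Gamma(d)}{\Gamma(d/2)}\Big)^{1-\alpha/d}.$$

This is the Hardy–Littlewood–Sobolev inequality applied to $f^{1-\alpha/2d}$.

**Lemma A.3.** (Borell, 1982) For independent standard Gaussian vectors $G,G'$, integrable $F\ge0$ and $0<\epsilon<1$,

$$\tfrac1\epsilon\log\mathbb EF(G)^\epsilon\le\mathbb E\log\mathbb E\big[F(\sqrt{1-\epsilon}\,G+\sqrt\epsilon\,G')\mid G\big].$$

For $U=(U_1,U_2)$ and $s=(s_1,s_2)$, let $\xi_s=(\sqrt{s_l}\,U_l+N_l)_{l=1,2}$ with independent standard Gaussian noises. Put $i_u(s)=\mathsf{KL}[\mathbb P_{\xi_s|U=u}\,\|\,\mathbb P_{\xi_s}]$. By data processing, $i_u$ is nondecreasing in each $s_l$.

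**Lemma A.4.** For regular $U_1,U_2\in\mathbb R^d$,

$$\mathsf I(U;\xi_s)\ge\frac d2\log\Big(1+\sum_ls_l\frac{e^{2\mathsf h(U_l)/d}}{2\pi e}\Big).$$

*Proof.* Let $J(t)=\mathsf I(U;\xi_{ts})$. The I-MMSE formula (Guo et al., 2005) and the Gaussian maximum entropy bound give

$$2J'(t)=\sum_ls_l\,\mathbb E\big|U_l-\mathbb E[U_l\mid\xi_{ts}]\big|^2\ge\sum_l\frac{s_ld}{2\pi e}\,e^{2(\mathsf h(U_l)-J(t))/d}.$$

Integrate the resulting lower bound on $(e^{2J/d})'$ over $[0,1]$. □

### A.1 Exchanging a block of slices for Gaussian noise

In the next three lemmas, $X\sim\mu$ lies in a Euclidean space of any dimension, $A$ has $r$ rows, $W$ is an independent Brownian motion, and $z\ge1$. Let $p_\mu$ be the density of $AX$ given $A$. It exists almost surely under the ball conditions below, because $\mu$ then has finite $r$-energy (Mattila, 1995, Chapter 9). Put

$$Z(t)=\int\exp\big(\langle x-X,W_t\rangle-\tfrac t2|x-X|^2\big)\,\mu(dx).$$

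Gaussian mollification and Fatou's lemma give

$$\mathbb E[p_\mu(AX)\mid X]\le(2\pi)^{-r/2}\int|X-x|^{-r}\mu(dx). \tag{4}$$

If $\mu(\mathbb B(c,\rho))\le M(\rho/K)^j$ for all balls, with $M\ge1$ and $j\ge2r$, then integration of tails gives

$$\int|X-x|^{-r}\mu(dx)\le2MK^{-r}. \tag{5}$$

**Lemma A.5.** Let $j\ge2r$. Suppose that $\mu$ is supported in $\mathbb B(0,1)$ and that $\mu(\mathbb B(c,\rho))\le2\rho^j$ for all balls. With probability at least $1-Ce^{-z}$,

$$\log p_\mu(AX)\le-\tfrac r2\log(2\pi e)+C\big(r^2/j+\sqrt{rz}+z\big).$$

*Proof.* If $z>r/16$, use (4), (5) and Markov's inequality. Otherwise put $\theta=1-2\sqrt{z/r}\ge\frac12$. Outside probability $3e^{-z}$ we have $|X|\ge1-z/j$ and $|AX|^2\ge\theta r|X|^2$. The first bound follows from the ball condition, and the second is the chi-square tail bound of Laurent and Massart (2000). Condition on such $X$ and $AX$.

For a point $x$, let $c(x)=\langle x,X\rangle/|X|$ and $\beta=|X|-c(x)$. Let $w$ be the component of $x$ orthogonal to $X$. Then $A(X-x)$ is Gaussian with mean $\beta AX/|X|$ and covariance $|w|^2\mathrm I$. After mollification its variance is some $v\ge|w|^2$, and its density at zero is at most

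$$\big(2\pi v\,e^{\theta\beta^2/v}\big)^{-r/2}\le(2\pi e\theta\,b(x)^2)^{-r/2},\qquad b(x)=\max\big(|\beta|,|X-x|/\sqrt e\big).$$

Here we used $e^t\ge\max(et,1+t)$. By Fatou's lemma,

$$\mathbb E[p_\mu(AX)\mid X,AX]\le(2\pi e\theta)^{-r/2}\int b^{-r}d\mu .$$

For $t\le\frac14$ we have $\mu(b\le t)\le2(\sqrt e\,t)^{2r}$. Hence the set $\{b<\frac14\}$ contributes at most $4(e/4)^r\le4$ to the integral.

On $\{b\ge\frac14\}$ we have $\log(1/b)\le4(1-b)_+\le4(z/j+c_+)$. A cap $\{c\ge t\}$ of the unit ball lies in a ball of radius $\sqrt{1-t^2}$. So $\mu(c\ge t)\le2e^{-jt^2/2}$ for $t\ge0$, and $\int e^{jc_+^2/4}d\mu\le3$. Since $4rc_+\le16r^2/j+jc_+^2/4$, we obtain

$$\int b^{-r}d\mu\le7e^{16r^2/j+2z}.$$

Conclude by Markov's inequality and $-\frac r2\log\theta\le2\sqrt{rz}$. □

For the rest of Section A, let $k\ge k_0:=144^5$, and put

$$a=\lceil k^{1/5}\rceil,\qquad\mathcal G=\{ke^{i/k}:i\in\mathbb Z\},\qquad\kappa_n(s)=\tfrac n2\log\tfrac{es}n,\qquad\kappa_0=0 .$$

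In Lemmas A.6 and A.7, assume $\sup_c\mu(\mathbb B(c,\rho))=O(\rho^{k+1})$ as $\rho\to0$. The conclusions do not depend on the implied constant.

**Lemma A.6.** Let $r\le k$. Outside an event of probability $Ce^{-z}$, whenever $\mu(\mathbb B(X,e^z))\ge\frac12$ there is $s'\in\mathcal G$ with $s'\ge e^{-2z}$ and

$$\log p_\mu(AX)+\tfrac r2\log(2\pi e)\le\log Z(s')+\kappa_r(s')+C\big(r+z+\log(2+|\log s'|)\big).$$

*Proof.* Let $\rho_i=e^{z-i}$ and $m_i=\mu(\mathbb B(X,\rho_i))$ for $i\ge0$. When $m_0\ge\frac12$, the integral in (4) is at most $3e^r\sum_i\rho_i^{-r}m_i$. This sum is finite, and $\sum_i(i+2)^{-2}<1$. So it is at most $(i+2)^2\rho_i^{-r}m_i$ for some $i=i(X)$.

Choose $s'\in\mathcal G$ with $r\le s'\rho_i^2\le er$. Then $\kappa_r(s')\ge-r\log\rho_i$ and $i\le z+\frac12\log s'$. Jensen's inequality on $\mathbb B(X,\rho_i)$ and a Gaussian tail bound give

$$\log Z(s')\ge\log m_i-er/2-\sqrt{2erz}$$

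outside probability $e^{-z}$. Combine this with Markov's inequality in (4). □

**Lemma A.7.** Let $r=a^2$, $j=a^3$, $a^4\le n\le k-r$ and $s\in\mathcal G$. With probability at least $1-Ce^{-z}$, there is $s'\ge s$ in $\mathcal G$ with

$$\log p_\mu(AX)+\tfrac r2\log(2\pi e)+\kappa_n(s)\le\log Z(s'-s)+\kappa_{n+r}(s')+6r\sqrt{j/n}+Caz .$$

*Proof.* **Partition.** Put $K^2=en/s$. While some ball of radius $\rho$ has remaining mass greater than $(\rho/K)^j$, remove such a ball whose ratio of remaining mass to $\rho^j$ is at least half the supremum. The hypothesis on $\mu$ bounds the selected radii, and hence the masses, away from zero. So the process terminates.

We obtain pieces of masses $m_i>(\rho_i/K)^j$ in balls $\mathbb B(c_i,\rho_i)$. Each piece, normalized and rescaled to the unit ball, satisfies Lemma A.5. The remainder gives mass at most $(\rho/K)^j$ to every ball of radius $\rho$.

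Put $\lambda=\max\big(0,\log(n/(s\rho_i^2))\big)$ if $X$ lies in piece $i$, and $\lambda=0$ if $X$ lies in the remainder.

**Upper bound on the density.** Let $\nu$ be the normalized part containing $X$. Conditionally on that part, $p_\mu(AX)/p_\nu(AX)$ has mean at most one. So it is at most $e^z$ outside probability $e^{-z}$.

For a piece, apply Lemma A.5. For the remainder, discard it if its mass is below $e^{-z}$, and otherwise apply (4) and (5) with $M=e^z$. In all cases, outside probability $Ce^{-z}$,

$$\log p_\mu(AX)+\tfrac r2\log(2\pi e)\le\tfrac r2\log\tfrac sn+\tfrac{r\lambda}2+Caz .$$

Moreover, $\kappa_n(s)+\frac r2\log\frac sn\le\kappa_{n+r}(s)+\frac{r^2}{2n}$, and $r^2\le n$.

Put $\epsilon=\sqrt{j/n}\in[1/a,1/12]$. If $\lambda<12\epsilon$, take $s'=s$ and the lemma follows. Otherwise let $s'$ be the largest grid point at most $se^\lambda$, and put $t=s'-s$. It remains to show that

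$$\log Z(t)+\kappa_{n+r}(s')-\kappa_{n+r}(s)-\tfrac{r\lambda}2\ge-Caz. \tag{6}$$

**Lower bound on $Z$.** Let $L_t(x)=\exp(\langle x,tX+W_t\rangle-\frac t2|x|^2)$. In the filtration of the path $tX+W_t$, the process $\sum_im_iL_t(c_i)/\int L_t\,d\mu$ is a likelihood ratio. It is therefore a nonnegative martingale with mean at most one. By the maximal inequality, it stays below $e^z$ for all $t$ outside probability $e^{-z}$.

Now $Z(t)=\int L_t\,d\mu/L_t(X)$, our $t$ is a function of $X$, and $t\rho_i^2\le n(1-e^{-\lambda})$. A Gaussian tail bound for $\langle c_i-X,W_t\rangle$ gives, outside probability $2e^{-z}$ in total,

$$\log Z(t)\ge-z-\tfrac j2(1+\lambda)-\tfrac n2(1-e^{-\lambda})-\sqrt{2zn\lambda}.$$

We also have $\kappa_{n+r}(s')-\kappa_{n+r}(s)\ge\frac{(n+r)\lambda}2-\frac12$ and $\sqrt{2zn\lambda}\le\epsilon n\lambda+az/2$. So the left side of (6) is at least

$$\tfrac n2\big[\lambda-1+e^{-\lambda}-\epsilon^2(1+\lambda)-2\epsilon\lambda\big]-Caz .$$

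For $\lambda\ge12\epsilon$ we have $\lambda-1+e^{-\lambda}\ge\frac13\min(\lambda,\lambda^2)\ge4\epsilon\lambda$ and $\epsilon^2(1+\lambda)\le\epsilon\lambda$. The bracket is therefore nonnegative. □

### A.2 Exchanging all slices

For $s\in(0,\infty)^2$, put $\kappa(s)=\sum_l\kappa_k(s_l)$ and $\ell(s)=\sum_l|\log(s_l/k)|$.

**Proposition A.8.** Let $k\ge k_0$ and $0<\delta\le1$. Let $\mathbb E|U_l|^2\le1$ for $l=1,2$, and let $A,B$ have $k$ rows. Then

$$k\log(2\pi e)-\mathsf h(AU_1,BU_2\mid A,B)\le\mathbb E\sup_s\{\kappa(s)+\delta\ell(s)-i_U(s)\}+Ck^{4/5}\log(k/\delta).$$

*Proof.* **Regularization.** Append to each $U_l$ an independent $\mathcal N(0,\sigma^2\mathrm I_{2k+1})$ vector. This can only increase $i_U$, and the left side is lower semicontinuous as $\sigma\to0$. It therefore suffices to treat the enlarged vectors, which satisfy $\mathbb E|U_l|^2\le2$ for small $\sigma$.

Consider the posterior of $U_l$ after at most $k$ linear measurements per vector and a Gaussian observation. It is a mixture of isotropic Gaussians with a common positive variance, on affine subspaces of dimension at least $k+1$. So it satisfies the ball hypothesis of Lemmas A.6 and A.7.

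**States.** In state $(m,s)$ we observe the first $m_l$ measurements of $U_l$, together with their rows. We also observe the paths $\zeta_l(t)=tU_l+W_l(t)$ for $t\le s_l$.

Take the joint density of these observations given the rows, with respect to Lebesgue and Wiener measure, and evaluate it at the observed values. Divide it by $\exp\sum_l(\langle U_l,\zeta_l(s_l)\rangle-\frac{s_l}2|U_l|^2)$, and call the result $\mathcal Z(m,s)$.

Let $\mu$ be the posterior of $U_l$ in this state, and let $e_l$ be the $l$-th unit vector. Bayes' rule gives

$$\frac{\mathcal Z(m+re_l,s)}{\mathcal Z(m,s)}=p_\mu(A'U_l),\qquad\frac{\mathcal Z(m,s+te_l)}{\mathcal Z(m,s)}=Z(t).$$

Here $A'$ consists of the next $r$ rows, and $Z$ uses the Brownian increments after time $s_l$. Both are independent of $U$ and of the current observations. Define

$$\Psi(m,s)=\log\mathcal Z(m,s)+\sum_l\Big[\frac{m_l}2\log(2\pi e)+\kappa_{k-m_l}(s_l)\Big].$$

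The left side of the proposition is $\mathbb E\Psi_0$, where $\Psi_0=\Psi((k,k),0)$. Lemmas A.6 and A.7, applied conditionally on state $(m,s)$, bound $\Psi(m+re_l,s)$ by $\Psi(m,s+te_l)$ plus an error.

**Iteration.** Choose $r_0\in[a^4,a^4+a^2)$ with $a^2\mid k-r_0$. For $U_1$, remove $r_0$ rows by Lemma A.6. Then remove the other rows in blocks of $a^2$ by Lemma A.7. Repeat for $U_2$. There are at most $2(1+a^3)$ steps.

The resolutions reached in this way are random, so we use a union bound. For $s\in(\mathcal G\cup\{0\})^2$, put

$$w(s)=2\sum_{l:\,s_l>0}\log\big(2+k|\log(s_l/k)|\big).$$

Then $\sum_se^{-w(s)}\le C$. At every step and every deterministic $s$, apply the relevant lemma with $z+w(s)$ in place of $z$.

The extra condition of Lemma A.6 at level $z$ fails with probability at most $8e^{-2z}$. Indeed, two posterior samples have mean squared distance at most $4$. So all these applications succeed simultaneously outside probability $Cke^{-z}$.

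On this event we reach a final state $(0,S)$. Each coordinate of $s$ increases from its first positive value to $S_l$. The first values are at least $e^{-2z}$ and $e^{-2z-2w(S_1,0)}$, respectively. Hence every visited state satisfies

$$w(s)\le C\Lambda,\qquad\Lambda:=z+\log k+\log(1+\ell(S)).$$

For each vector, the terms $6r\sqrt{j/n}$ sum to at most $12\sqrt{jk}\le12a^4$. Adding the other errors, we get

$$\Psi_0\le\log\mathcal Z(0,S)+\kappa(S)+Ca^4\Lambda. \tag{7}$$

**Averaging the noise.** Given $U$, the variable $\mathcal Z(0,s)$ is a mixture of Gaussian exponentials, and $\mathbb E[\log\mathcal Z(0,s)\mid U]=-i_U(s)$. Lemma A.3 with $\epsilon=1/a$ gives

$$\mathbb E[\mathcal Z(0,s)^\epsilon\mid U]\le e^{-\epsilon\,i_U((1-\epsilon)s)}.$$

Outside probability $Ce^{-z}$, therefore, $\log\mathcal Z(0,s)\le-i_U((1-\epsilon)s)+a(z+w(s))$ for all $s\in\mathcal G^2$.

Replacing $S$ by $(1-\epsilon)S$ changes $\kappa$ by at most $2a^4$ and $\ell$ by at most $2$. Also, $Ca^4\log(1+\ell)\le\delta\ell+Ca^4\log(Ca^4/\delta)$. Thus (7) gives, outside probability $Cke^{-z}$,

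$$\Psi_0\le\sup_s\{\kappa(s)+\delta\ell(s)-i_U(s)\}+Ca^4\big(z+\log(k/\delta)\big).$$

Integrating this tail bound over $z$ completes the proof. □

## B Complete proofs

For regular $X,Y\in\mathbb R^d$ and $k<d/2$, let $A,B$ be $k\times d$ and define

$$\mathsf D_k=\frac kd\big(\mathsf h(X)+\mathsf h(Y)\big)-\mathsf{sh}_k(X,Y),\qquad\mathsf F=\frac kd\big(\mathsf h(X)+\mathsf h(Y)\big)-\mathsf h(AX,BY\mid A,B).$$

Both are unchanged by shifting or scaling either vector. The polar decomposition of $A$ and $B$ gives $\mathsf D_k=\mathsf F+\mathbb E\log\det AA^\top$. Moreover,

$$\mathsf{SI}_k(X;Y)=\mathsf R_k(X)+\mathsf R_k(Y)+\mathsf D_k. \tag{8}$$

So Theorem 4.1 asserts that $\mathsf D_k\le(1+\varepsilon_d)\mathsf P_k$.

*Proof of (1) and Proposition 4.2.* When $Y=X$, stack $A$ and $B$ into one $2k\times d$ Gaussian matrix. Its Gram determinant is a product of independent $\chi^2_{d-i}$ variables, $0\le i<2k$. Hence

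$$\mathsf F=\mathsf F_G-\mathsf R_{2k}(X),\qquad\mathsf F_G:=-\frac12\sum_{i=0}^{2k-1}\mathbb E\log\chi^2_{d-i}.$$

Taking $X=G$ shows that $\mathsf P_k=\mathsf F_G+\mathbb E\log\det AA^\top$. So, for every pair,

$$\mathsf D_k-\mathsf P_k=\mathsf F-\mathsf F_G. \tag{9}$$

With (8), this proves Proposition 4.2. Finally, (1) follows from $\mathbb E\log\chi^2_\nu=\psi(\nu/2)+\log2$ and $1/x\le\psi'(x)\le1/(x-\frac12)$. □

### B.1 A coarse bound

Let $f,g$ be the densities of $X,Y$, and put $\Pi(x)=\int|x-c|^{-1/2}f(c)\,dc$.

**Lemma B.1.** We have $\mathsf F\le\log C_{2k,d}-k\log(2\pi)$. If, in addition, $f,g$ are bounded with compact support and $\mathsf D_k\ge0$, then

$$-2\,\mathbb E\log\Pi(X)-\mathsf h(X)/d\le Cd^3. \tag{10}$$

The same bound holds for $Y$.

*Proof.* Let $O$ be $(AX,BY)$ plus independent Gaussian noise of variance $\sigma^2$, and let $p$ be its density given $A,B$. Let $U'$ be a conditionally independent copy of $U=(X,Y)$ given $(A,B,O)$. For a positive weight $\omega$, Jensen's inequality gives

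$$-\mathsf h(O\mid A,B)+\mathbb E\log\omega(U,U')\le\log\mathbb E[p(O)\,\omega(U,U')]\le\log\iint\frac{\omega\;d\mathbb P_U\,d\mathbb P_U}{(2\pi|x-x'||y-y'|)^k}.$$

For the last step, Bayes' rule shows that $p(O)$ cancels the normalization of the posterior of $U'$. Integrating over $O,A,B$ leaves the weight $[4\pi^2(|x-x'|^2+2\sigma^2)(|y-y'|^2+2\sigma^2)]^{-k/2}$.

First take $\omega_0=(f(x)f(x')g(y)g(y'))^{-k/2d}$. Then $\mathbb E\log\omega_0=\frac kd(\mathsf h(X)+\mathsf h(Y))$. The integrand is $(2\pi)^{-k}\sqrt{K_{2k}(x,x')K_{2k}(y,y')}$, where the second kernel uses $g$. Apply Cauchy–Schwarz and Lemma A.2, and let $\sigma\to0$. This proves the first claim.

For the second, put $\alpha=d-\frac12$ and $\eta=(\alpha-2k)/(d-1)\in[\frac1{2d},1)$. Take

$$\omega=\omega_0\Big(\frac{(f(x)f(x'))^{1/4d}}{\Pi(x)}\Big)^\eta .$$

The integrand is now

$$(2\pi)^{-k}\,K_\alpha(x,x')^{(k-\eta/2)/\alpha}\,K_\alpha(y,y')^{k/\alpha}\Big(\frac{|x-x'|^{-1/2}}{\Pi(x)}\Big)^\eta .$$

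The three exponents are positive and sum to one, and the last base has mean one. By Hölder's inequality and $\log C_{\alpha,d}\le Cd\log d$,

$$\mathsf F+\eta\big(-\mathsf h(X)/2d-\mathbb E\log\Pi(X)\big)\le Cd\log d .$$

If $\mathsf D_k\ge0$, then $\mathsf F\ge-k\log d$, and (10) follows. □

### B.2 The sharp constant at a single scale

**Lemma B.2.** Let $k_0\le k<d/2$ and $\mathbb E|X|^2,\mathbb E|Y|^2\le1$. For $U=(X,Y)$, put $\Delta_l=\frac12\log\frac{2\pi e}d-\frac1d\mathsf h(U_l)\ge0$ and $\Delta=\Delta_1+\Delta_2$. Then

$$\mathsf D_k\le\mathsf P_k+Ck^{4/5}\log(d+\Delta).$$

*Proof.* We bound the supremum in Proposition A.8 with $\delta=1/(16(k+\Delta))$. Rounding $s$ down to $\mathcal G^2$ costs at most $2$. By monotone convergence, it suffices to bound

$$Q=\mathbb E[\kappa(S)+\delta\ell(S)-i_U(S)]$$

for functions $S=S(U)$ with finitely many values in $\mathcal G^2$. Comparison with the weights $e^{-\delta\ell(s)}$ gives

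$$\mathsf H(S)\le\delta\,\mathbb E\ell(S)+C\log(k/\delta). \tag{11}$$

Define $\Delta_l(s)$ as above, using the law of $U_l$ given $S=s$. Then $\mathbb E\Delta_l(S)\le\Delta_l+\mathsf H(S)/d$. Since $\Delta_l(s)\ge-\frac12\log\mathbb E[|U_l|^2\mid S=s]$, we also have $\mathbb E|\Delta_l(S)|\le\Delta_l+\mathsf H(S)/d+1$.

Put $\tau_l=S_le^{-2\Delta_l(S)}$. These bounds and (11) imply

$$\mathbb E\ell(S)\le2\,\mathbb E\ell(\tau)+4\Delta+C\log(k/\delta). \tag{12}$$

Mutual information is the minimum of the average KL divergence over reference laws. Together with Lemma A.4, this gives

$$\mathbb E[i_U(s)\mid S=s]\ge\mathsf I(U;\xi_s\mid S=s)\ge\frac d2\log\Big(1+\frac{\tau_1+\tau_2}d\Big).$$

Also $\kappa(S)=\kappa(\tau)+k\sum_l\Delta_l(S)$. Using $2k/d\le1$, (11) and (12), we obtain

$$Q\le k\Delta+M(4\delta)+8\delta\Delta+C\log(k/\delta),$$

where

$$M(t)=\sup_\tau\Big\{\kappa(\tau)+t\,\ell(\tau)-\frac d2\log\Big(1+\frac{\tau_1+\tau_2}d\Big)\Big\}.$$

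At $t=0$ the objective is symmetric and concave in $\log\tau$. Its maximizer is $\tau_1=\tau_2=k/(1-2k/d)$, so

$$M(0)=k+\Big(\frac d2-k\Big)\log\Big(1-\frac{2k}d\Big)=-\frac12\int_0^{2k}\log\Big(1-\frac xd\Big)dx\ge0 .$$

At $t=\frac14$, let $v=\max(1,\tau_1/k,\tau_2/k)$. The first two terms are at most $k+(k+\frac12)\log v$. Since $d\ge2k+1$, the subtracted term is at least $(k+\frac12)\log(v/3)$. So $M(\frac14)\le3k$, and convexity gives $M(4\delta)\le M(0)+48\delta k$.

The left side of Proposition A.8 equals $\mathsf F+k\log d+k\Delta$. Consequently,

$$\mathsf F+k\log d\le M(0)+Ck^{4/5}\log(d+\Delta).$$

On the other hand, Jensen's inequality gives

$$\mathsf F_G+k\log d\ge-\frac12\sum_{i=0}^{2k-1}\log\Big(1-\frac id\Big)\ge M(0)-\frac12\log d .$$

Subtract and use (9). □

### B.3 Reduction to a single scale

**Lemma B.3.** For $k_0\le k<d/2$ and all regular $X,Y$, we have $\mathsf D_k\le\mathsf P_k+Ck^{4/5}\log d$.

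*Proof.* Let $V$ be side information about $U=(X,Y)$, with $(U,V)$ independent of $(A,B)$. Suppose that $I:=\mathsf I(U;V)$ is finite. Write $\mathsf D_k(v)$ for the functional of the conditional law given $V=v$.

Conditioning on $V$ lowers each marginal entropy by at most $I$. It lowers the entropy of the slices by exactly $I-\mathsf I(U;V\mid A,B,AX,BY)$. Since $1-2k/d\ge1/d$,

$$\mathsf D_k\le\mathbb E\,\mathsf D_k(V)-\frac Id+\mathsf I(U;V\mid A,B,AX,BY). \tag{13}$$

First let $V$ be the indicator that $|X|,|Y|,f(X),g(Y)$ are all at most $n$. As $n\to\infty$, we have $\mathsf H(V)\to0$. By Lemma B.1, the upper bound on the contribution of $\{V=0\}$ also tends to zero. So we may assume that $f,g$ are bounded with compact support. We may also assume $\mathsf D_k\ge0$, so that (10) applies.

Given $U$, draw a point $X^\circ$ with density $f(c)|X-c|^{-1/2}/\Pi(X)$, and put $J=\lfloor\log|X-X^\circ|\rfloor$. Draw $(Y^\circ,J')$ in the same way, conditionally independently. Let $V=(X^\circ,J,Y^\circ,J')$. Then $I$ is finite, because the densities are bounded with compact support.

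We claim that the last term of (13) is at most $C$. It is bounded by the mean KL divergence from the law of $V$ given $U$ to any law built from the slices. Let $\mathbf a$ be the first row of $A$, and give $(c,J)$ the following law.

- The point $c$ has density proportional to $f(c)|\mathbf a\cdot(X-c)|^{-1/2}$.
- Given $c$, the integer $J$ has probability $\frac13\,2^{-|J-\lfloor\log|\mathbf a\cdot(X-c)|\rfloor|}$.

Given $X$ and $c$, the ratio $\mathbf a\cdot(X-c)/|X-c|$ is a standard normal variable $N$. By Jensen's inequality, the mean divergence is at most

$$\tfrac12\mathbb E\log|N|+\log\mathbb E|N|^{-1/2}+\log3+(1+\mathbb E|\log|N||)\log2\le C .$$

The same construction works for $Y$, which proves the claim.

Given $V$, the vectors $(X-X^\circ)e^{-J-1}$ and $(Y-Y^\circ)e^{-J'-1}$ lie in the unit ball. Let $\Delta(V)$ be their parameter in Lemma B.2. Since $\mathbb E[|X-X^\circ|^{1/2}\mid X]=1/\Pi(X)$, we have $\mathbb EJ\le-2\,\mathbb E\log\Pi(X)$. With (10) and $\mathsf h(X\mid V)\ge\mathsf h(X)-I$, and likewise for $Y$, this gives

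$$\mathbb E\Delta(V)\le Cd^3+2I/d .$$

Lemma B.2, Jensen's inequality and (13) now yield

$$\mathsf D_k\le\mathsf P_k+Ck^{4/5}\log(Cd^3+2I/d)-I/d+C .$$

The supremum of the right side over $I\ge0$ is at most $\mathsf P_k+Ck^{4/5}\log d$. □

### B.4 From large slices to small slices

**Lemma B.4.** For $k\le m<d/2$ and $\lambda=k/m$,

$$\mathsf D_k\le\lambda^2\mathsf D_m-\lambda(1-\lambda)\big(\mathsf R_m(X)+\mathsf R_m(Y)\big).$$

*Proof.* Scale so that $\mathsf h(X)=\mathsf h(Y)=0$. Let $H(p,q)$ be the joint entropy of the first $p$ coordinates of $X$ and the first $q$ coordinates of $Y$ in independent random bases, given the bases. It is finite for $p,q\le m$ by Lemma B.1 and subadditivity.

Lemma A.1 gives $H(k,q)\ge(1-\lambda)H(0,q)+\lambda H(m,q)$, and likewise in the second argument. Therefore

$$H(k,k)\ge\lambda^2H(m,m)+\lambda(1-\lambda)\big(H(m,0)+H(0,m)\big).$$

This is the claim. □

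*Proof of Theorem 4.1.* For bounded $d$, use Lemma B.1 and enlarge $C$. For large $d$, put $m=\lceil d^{10/11}\rceil$, so that $k_0\le m\le d/4$.

If $k\ge m$, Lemma B.3 and (1) give

$$\mathsf D_k/\mathsf P_k\le1+Cd\,k^{-6/5}\log d\le1+Cd^{-1/11}\log d .$$

If $k<m$, Lemma B.4 gives $\mathsf D_k\le(k/m)^2\mathsf D_m$. By (1), $(k/m)^2\mathsf P_m\le\mathsf P_k/(1-2m/d)$. Since $m/d\le2d^{-1/11}$, the same bound follows with a larger $C$. Conclude by (8). □

### B.5 The threshold and the corollaries

*Proof of Theorem 4.3.* If $d<2k$, take $Y=X$. The two slices then share a nonzero linear functional of $X$.

Now let $d=2k$. Choose $k\times k$ matrices $T_l$ with $\|T_l\|\le l$ such that every matrix is a limit point of the sequence. For $u\in[0,1)^k$, let $u_l$ be the part of its binary expansion in positions $(l-1)^2+1,\dots,l^2$. Put

$$w(u)=\sum_{l\ge1}T_lu_l .$$

We claim that $\{Mu+Nw(u):u\in[0,1)^k\}$ is Lebesgue null for every matrix $M$ and every invertible $N$. Fixing $u_1,\dots,u_{l-1}$ covers this set by $2^{k(l-1)^2}$ balls of radius

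$$\big(\sqrt k\,\|M+NT_l\|+o(1)\big)\,2^{-(l-1)^2}.$$

Their total volume tends to zero along a subsequence with $T_l\to-N^{-1}M$. This proves the claim.

The standard Gaussian law is a mixture in which the uniform law on $[0,1)^{2k}$ has positive weight. On that component, write $X=(u,v)$ and set $Y=(u,\ v+w(u)\bmod1)$. On the other component, set $Y=X$. The shear preserves the uniform law, so $Y$ is standard Gaussian.

Write $\Theta^\top=(A_1\ A_2)$ and $\Phi^\top=(B_1\ B_2)$. Almost surely $A_2$ and $B_2$ are invertible. On the uniform component,

$$\Phi^\top Y-B_2A_2^{-1}\Theta^\top X\in(B_1-B_2A_2^{-1}A_1)u+B_2w(u)+B_2\mathbb Z^k .$$

So the left side lies in a fixed null set with positive probability. Under the product of the marginals, it has a density. The joint law of the slices is therefore not absolutely continuous with respect to that product, and their MI is infinite. □

*Proof of Corollary 4.4.* Let $\lambda=k/m$. Since $\mathsf R_k\le k\mathsf R_1$ and $\mathsf R_m\le m\mathsf R_1$,

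$$\mathsf R_k-\lambda(1-\lambda)\mathsf R_m\le\lambda\,\mathsf{TC}_m+\lambda k\mathsf R_1 .$$

Combine this with (8), Lemma B.4, Theorem 4.1 for $\mathsf D_m$, and (1) to get the inequality.

Letting $d\to\infty$ and then $m\to\infty$ shows that (i) implies (iii). Clearly (iii) implies (ii). Under (ii), Proposition 4.2 and $\mathsf{TC}_1=0$ give $\mathsf{TC}_{2^i}(X_d)\to0$ by induction on $i$. Total correlation is nondecreasing in $m$, so (i) follows. □

*Proof of Corollary 5.1.* The Gaussian maximum entropy bound gives $\mathsf{sh}_k(X)\le\frac k2\log(2\pi e(1+\mathsf{snr}))$. Also, $\mathsf h(X)=\mathsf I(S;X)+\frac d2\log(2\pi e)$. Hence

$$\mathsf R_k(X)\le\frac k2\log(1+\mathsf{snr})-\frac kd\,\mathsf I(S;X),$$

and likewise for $Y$. Substitute into (2). □
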